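\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathrm{Prob}}

\title{One Deletion and One Circle: A Short Proof of Error Control\\ for Stepdown SLOPE and Its Group Versions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature selector with a small false discovery rate can still make many false selections on a given sample. Zhang et al.\ therefore tune Sorted L-One Penalized Estimation (SLOPE) with the Lehmann--Romano thresholds. They state that, under orthogonal designs, the resulting $k$-SLOPE, F-SLOPE, g$k$-SLOPE and gF-SLOPE control the $k$-familywise error rate or the tail of the false discovery proportion. We prove all four guarantees by one short, self-contained argument. The optimization problem enters through a single comparison, between the minimizer and the same vector with one group deleted. The probability bound comes from rotating a circle. No description of the SLOPE solution, subgradient, conditioning or leave-one-out problem is needed, and groups of unequal ranks and weights take no extra work. For the two group methods the argument gives the level $\alpha/2$ in place of $\alpha$.
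\end{abstract}

\section{Introduction}

In sparse regression one wants to report the relevant features, or groups of features, together with a guarantee on the number of mistakes. SLOPE \cite{slope} and Group SLOPE \cite{gslope} give such a guarantee under orthogonal designs: they bound the mean of the false discovery proportion (FDP). Two criteria concern tails instead of means. One is the probability of at least $k$ false selections ($k$-FWER), and the other is the probability that the FDP exceeds a tolerance $\gamma$.

Liang et al.\ \cite{liang} and Zhang et al.\ \cite{zhang} address these criteria by building the SLOPE penalty from the stepdown thresholds of Lehmann and Romano \cite{lr}. The main result of \cite{zhang} is that this achieves the nominal level under orthogonal designs, both for single features (Theorems 1 and 2 there) and for groups (Propositions 3 and 4 there). We give a simpler proof of these four statements and keep their numbering. Table~\ref{tab} compares it with the earlier routes described in Section~\ref{sec:related}. The contributions are as follows.

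\begin{itemize}
\item \emph{One comparison in place of the analysis of the minimizer.} Deleting a selected group and comparing the two objective values yields everything we need about the selected set. This works directly in the original regression problem.
\item \emph{One self-contained proof for four methods.} The deletion, a known line of counting and a classical circle argument give a common bound. Each of the four guarantees follows from it by substitution. Every lemma is proved here.
\item \emph{Slightly stronger conclusions.} The group methods have error probability at most $\alpha/2$, and none of the error bounds needs the relevant groups to be orthogonal to each other.
\end{itemize}

\begin{table}[ht]
\centering
\small
\caption{Ingredients of each route ($\surd$: used, $\times$: not used).}\label{tab}
\begin{tabular}{l|ccc}
\hline
 & Description of the & Reformulation of & Leave-one-out\\
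 & SLOPE solution & the group problem & SLOPE problem\\ \hline
Zhang et al.\ \cite{zhang} & $\surd$ & $\surd$ & $\surd$\\
Assembled from \cite{sorted,gslope,sarkar,ghs,simes} & $\surd$ & $\surd$ & $\times$\\
This paper & $\times$ & $\times$ & $\times$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{SLOPE and Group SLOPE.}
Bogdan et al.\ \cite{sorted,slope} reduce orthogonal SLOPE to a quadratic program over ordered vectors. They show that if $R$ features are selected, these are exactly the ones whose statistics exceed the $R$-th penalty parameter. They also place the selection between those of the stepdown and stepup tests \cite[Proposition 1.2]{sorted}. Kos and Bogdan \cite[Theorems 3.1 and 3.2]{kos} describe the support for general differentiable convex losses. Brzyski et al.\ \cite{gslope} treat groups by standardizing the blocks, reducing to a scalar problem with a diagonal design, and analyzing its solution (Appendices C and D of the arXiv version). Our Lemma~\ref{lem:delete} is one direction of these known descriptions. What we add is a direct proof that bypasses them.

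The argument in \cite{zhang} combines two lemmas of \cite{slope} with a variational formula for the sum of the $k$ largest numbers in a list. One step does not hold as written. With $\hat q_1,\dots,\hat q_{m_0}$ the null statistics, it asserts
\[
\sum_{i=1}^k\Prob(|\hat q|_{(i)}\ge\lambda_r)
=\min_{u\ge0}\Big\{ku+\sum_{i=1}^{m_0}\big[\Prob(|\hat q_i|\ge\lambda_r)-u\big]_+\Big\}.
\]
For $k=1$, $m_0=2$ and $\theta=\Prob(|\hat q_1|\ge\lambda_r)$, the two sides are $2\theta-\theta^2$ and $\theta$. The proofs of the two group statements are omitted in \cite{zhang}.

\medskip\noindent
\textbf{Stepup tests for $k$-FWER and FDP.}
The Lehmann--Romano thresholds remain valid in a stepup test when the null p-values satisfy the inequality of Simes \cite{simes}. This is due to Hochberg \cite{hochberg} for $k=1$, to Sarkar \cite{sarkar} for the $k$-FWER, and to Guo, He and Sarkar \cite[Theorem 3.1]{ghs} for the FDP. These results and the descriptions above can be assembled into a proof of the guarantees in \cite{zhang}. We have not seen this written out, but it is the simplest route we know from the literature, so we take it as the benchmark. Our proof has the same outline, and the counting in \eqref{eq:chain} is that of \cite{ghs}. The main saving is that the theory of the minimizer, in both its scalar and group forms, is replaced by the few lines of Lemma~\ref{lem:delete}. The idea of using only a threshold condition on the selected set is the self-consistency principle of Blanchard and Roquain \cite{br}.

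\medskip\noindent
\textbf{Circle arguments.}
Lemma~\ref{lem:circle} is Simes' inequality for independent uniform variables, which goes back in an equivalent form to Daniels \cite{daniels}. The usual proofs use induction and integration, or a leave-one-out count. We use instead a continuous form of Pollak's circular argument for parking functions, reported in \cite{riordan}, which needs no calculation. Cyclic symmetry is also a classical tool for the closely related ballot theorems \cite{takacs,kallenberg}.

\section{Preliminaries}

\subsection{Problem Formulation}

Let $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times m}$ is fixed, $\epsilon\sim N(0,\sigma^2I_n)$, and $\sigma>0$ is known. The columns are partitioned into groups $I_1,\dots,I_t$. The block $X_{I_i}$ has rank $l_i\ge1$, and $P_i$ is the orthogonal projection onto its column space. Until Section~\ref{sec:general} we assume
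\begin{equation}\label{eq:orth}
X_{I_i}^TX_{I_j}=0\qquad(i\ne j).
\end{equation}
Columns within a group may be linearly dependent.

Group $i$ is \emph{null} if $X_{I_i}\beta_{I_i}=0$, and an estimate $\hat\beta$ \emph{selects} it if $X_{I_i}\hat\beta_{I_i}\ne0$. Let $t_0$, $R$ and $V$ count the null groups, the selected groups and the selected null groups. The two criteria are
\[
k\text{-FWER}=\Prob(V\ge k)\qquad\text{and}\qquad \Prob(\mathrm{FDP}>\gamma),\quad \mathrm{FDP}=\frac{V}{\max\{R,1\}}.
\]
For groups, \cite{zhang} writes g$k$-FWER and gFDP for the same quantities.

\subsection{SLOPE and Group SLOPE}

Fix weights $w_i>0$ and parameters $\lambda_1\ge\dots\ge\lambda_t\ge0$. For a vector $v\ge0$ with sorted entries $v_{(1)}\ge\dots\ge v_{(t)}$, put $J_\lambda(v)=\sum_r\lambda_rv_{(r)}$. Group SLOPE is any
\begin{equation}\label{eq:slope}
\hat\beta\in\mathop{\arg\min}_{b\in\mathbb R^m}\ \frac12\|y-Xb\|^2+\sigma J_\lambda\big(w_1\|X_{I_1}b_{I_1}\|,\dots,w_t\|X_{I_t}b_{I_t}\|\big).
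\end{equation}
SLOPE with $X^TX=I_m$ is the case of singleton groups, with $t=m$ and $l_i=w_i=1$.

By \eqref{eq:orth}, the objective is the following function of $f=Xb$, where $\pi$ ranges over permutations:
\[
\frac12\|y-f\|^2+\sigma\max_\pi\sum_r\lambda_rw_{\pi(r)}\|P_{\pi(r)}f\|.
\]
This is strongly convex, so it has exactly one minimizer $\hat f$ in the column space of $X$. Hence all solutions of \eqref{eq:slope} have the same group fits $X_{I_i}\hat\beta_{I_i}=P_i\hat f$.

\subsection{Stepdown Thresholds}

Fix $\alpha,\gamma\in(0,1)$ and $k\in\{1,\dots,t\}$; for $k>t$ the event $V\ge k$ is empty. For an integer $M\ge t$ and $1\le r\le t$, the thresholds of \cite{lr} are
\begin{equation}\label{eq:lr}
\alpha^{\mathrm K}_r=\frac{k\alpha}{M+k-\max\{r,k\}},\qquad
\alpha^{\mathrm F}_r=\frac{(\lfloor\gamma r\rfloor+1)\alpha}{M+\lfloor\gamma r\rfloor+1-r}.
\end{equation}
Both sequences are nondecreasing and lie in $(0,\alpha]$, so the penalty sequences below are positive and nonincreasing. For single features $M=t=m$. The group formulas of \cite{zhang} contain a letter $m$ that can be read as the number of groups or of columns. Allowing any $M\ge t$ covers both readings.

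\section{Methodology}

We first prove one bound for problem \eqref{eq:slope} and then substitute the four penalty sequences. Write $G_i(x)=\Prob(\chi_{l_i}>x)$, which is continuous and strictly decreasing on $[0,\infty)$.

\subsection{Orthogonal Design}

\begin{lemma}[Deletion]\label{lem:delete}
Every selected group $i$ satisfies $\|P_iy\|>\sigma w_i\lambda_R$.
\end{lemma}

\begin{proof}
Put $f_j=X_{I_j}\hat\beta_{I_j}$ and $v_j=w_j\|f_j\|$. Then $v_i=v_{(s)}$ for some $s\le R$, and $v_{(R+1)}=0$ (a convention if $R=t$). Replace $\hat\beta_{I_i}$ by zero. The sorted entries after position $s$ each move up one place, so $J_\lambda$ falls by
\[
\sum_{r=s}^R\lambda_r\big(v_{(r)}-v_{(r+1)}\big)\ \ge\ \lambda_Rv_{(s)}=\lambda_Rw_i\|f_i\|.
\]
Since $f_i$ is nonzero and orthogonal to the other $f_j$, the loss rises by
\[
\langle y,f_i\rangle-\tfrac12\|f_i\|^2\ <\ \|P_iy\|\,\|f_i\|.
\]
The objective cannot fall, so $\sigma\lambda_Rw_i\|f_i\|<\|P_iy\|\,\|f_i\|$.
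\end{proof}

\begin{remark}
Ties among the $v_j$ and unequal weights need no separate treatment. We never have to decide which groups are selected, or in what order.
\end{remark}

\begin{lemma}[Circle]\label{lem:circle}
Let $p_1,\dots,p_N$ be independent and uniform on $(0,1)$, and let $a\in(0,1)$. With probability at least $1-a$, every nonempty $A\subseteq\{1,\dots,N\}$ satisfies $\max_{i\in A}p_i\ge a|A|/N$.
\end{lemma}

\begin{proof}
Place the points on the circle $\mathbb R/\mathbb Z$. For $i=1,\dots,N$ in turn, start at $p_i$, move in the decreasing direction and paint whatever is still unpainted, stopping as soon as a new length $a/N$ has been painted. This is possible because $a<1$, and the total painted length is $a$.

Rotating all the $p_i$ together preserves their joint law and rotates the painted set. So every point of the circle has the same probability of being painted. Its integral over the circle is the expected painted length, so this probability is $a$.

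Suppose that $0$ is unpainted, which has probability $1-a$. Then no step reached $0$, so step $i$ painted only inside $(0,p_i]$. The steps in $A$ therefore painted a total length $a|A|/N$ inside $(0,\max_{i\in A}p_i]$.
\end{proof}

In the next lemma, $k_r$ is the number of false selections that counts as a failure when $r$ groups are selected.

\begin{lemma}[Common bound]\label{lem:main}
Let $a\in(0,1)$ and let $k_1,\dots,k_t$ be positive integers. Suppose that
\begin{equation}\label{eq:cond}
G_i(w_i\lambda_r)\le\frac{a\,k_r}{k_r+t-r}\qquad\text{for all $i$ and all $r$ with $k_r\le r$.}
\end{equation}
Then $\Prob(R\ge1\text{ and }V\ge k_R)\le a$.
\end{lemma}

\begin{proof}
We may assume $t_0\ge1$. For a null group $P_iy=P_i\epsilon$, and these are projections of a spherical Gaussian vector onto orthogonal subspaces. Hence the $t_0$ variables $p_i=G_i(\|P_iy\|/\sigma)$, for $i$ null, are independent and uniform.

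On the event in question, $1\le k_R\le V\le R$. Also $t-R\ge t_0-V$, because the unselected groups include the unselected null groups. By Lemma~\ref{lem:delete}, each of the $V$ selected null groups satisfies
\begin{equation}\label{eq:chain}
p_i<G_i(w_i\lambda_R)\le\frac{a\,k_R}{k_R+t-R}\le\frac{aV}{V+t-R}\le\frac{aV}{t_0}.
\end{equation}
So this set of groups violates the conclusion of Lemma~\ref{lem:circle} with $N=t_0$, and that has probability at most $a$.
\end{proof}

The two single-feature guarantees follow at once. Here $\Phi$ is the standard normal distribution function, $M=t=m$, $w_i=1$ and $G_i=2(1-\Phi)$.

\begin{theorem}[$k$-SLOPE]\label{thm:k}
If $X^TX=I_m$, then SLOPE with $\lambda_r=\Phi^{-1}(1-\alpha^{\mathrm K}_r/2)$ satisfies $\Prob(V\ge k)\le\alpha$ for every $\beta$.
\end{theorem}

\begin{proof}
For $r\ge k$ we have $G_i(\lambda_r)=\alpha^{\mathrm K}_r=\alpha k/(k+t-r)$. Apply Lemma~\ref{lem:main} with $a=\alpha$ and $k_r=k$.
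\end{proof}

\begin{theorem}[F-SLOPE]\label{thm:F}
If $X^TX=I_m$, then SLOPE with $\lambda_r=\Phi^{-1}(1-\alpha^{\mathrm F}_r/2)$ satisfies $\Prob(\mathrm{FDP}>\gamma)\le\alpha$ for every $\beta$.
\end{theorem}

\begin{proof}
Take $a=\alpha$ and $k_r=\lfloor\gamma r\rfloor+1$. Then \eqref{eq:cond} holds with equality, and $\mathrm{FDP}>\gamma$ means exactly that $R\ge1$ and $V\ge k_R$. Apply Lemma~\ref{lem:main}.
\end{proof}

\subsection{Group Stepdown SLOPE}

Now let the ranks $l_i$ and the weights $w_i>0$ be arbitrary. With $F_{\chi_l}$ the distribution function of $\chi_l$, the two group sequences are
\begin{equation}\label{eq:group}
\lambda^{\mathrm{gK}}_r=\max_{1\le j\le t}\frac1{w_j}F_{\chi_{l_j}}^{-1}\Big(1-\frac{\alpha^{\mathrm K}_r}2\Big),\qquad
\lambda^{\mathrm{gF}}_r=\max_{1\le j\le t}\frac1{w_j}F_{\chi_{l_j}}^{-1}\Big(1-\frac{\alpha^{\mathrm F}_r}2\Big).
\end{equation}

\begin{proposition}[g$k$-SLOPE]\label{prop:k}
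Under \eqref{eq:orth}, all solutions of \eqref{eq:slope} with $\lambda=\lambda^{\mathrm{gK}}$ have the same vector $(\|X_{I_i}\hat\beta_{I_i}\|)_{i\le t}$, and $\Prob(V\ge k)\le\alpha/2<\alpha$ for every $\beta$.
\end{proposition}

\begin{proposition}[gF-SLOPE]\label{prop:F}
Under \eqref{eq:orth}, all solutions of \eqref{eq:slope} with $\lambda=\lambda^{\mathrm{gF}}$ have the same vector $(\|X_{I_i}\hat\beta_{I_i}\|)_{i\le t}$, and $\Prob(\mathrm{FDP}>\gamma)\le\alpha/2<\alpha$ for every $\beta$.
\end{proposition}

\begin{proof}[Proof of both propositions]
Uniqueness was shown after \eqref{eq:slope}. The term $j=i$ in \eqref{eq:group} gives $G_i(w_i\lambda_r)\le\alpha^{\mathrm K}_r/2$ in the first case and $G_i(w_i\lambda_r)\le\alpha^{\mathrm F}_r/2$ in the second. Since $M\ge t$, condition \eqref{eq:cond} holds with $a=\alpha/2$ and with $k_r=k$ or $k_r=\lfloor\gamma r\rfloor+1$, respectively. Apply Lemma~\ref{lem:main}.
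\end{proof}

\begin{remark}
The $\chi$ tail is already one-sided, so the division by $2$ in \eqref{eq:group} is unnecessary. Without it the penalties are smaller, and the same proof gives the bound $\alpha$.
\end{remark}

\begin{remark}
Proposition 3 of \cite{zhang} prints the weight with the index of the penalty parameter, which is $1/w_r$ in our notation. We read it as $1/w_j$, as in Proposition 4 of \cite{zhang} and in \cite{gslope}, because the literal version is false. To see this, take $k=1$, $\beta=0$, the identity design of order $L+1$, and two groups whose sizes and weights are $L$ and $1$. For $M=2$ or $M=L+1$, Chebyshev's inequality for $\chi_L^2$ shows that the literal $\lambda_1$ is $O(L^{-1/2})$. Zero is not a minimizer when $|y_{L+1}|>\sigma\lambda_1$, so $\Prob(V\ge1)\to1$ as $L\to\infty$.
\end{remark}

\subsection{General Setting}\label{sec:general}

Lemma~\ref{lem:delete} uses only that group $i$ is orthogonal to the other groups, and Lemma~\ref{lem:main} applies it only to null groups. So the four error bounds hold, for any measurable choice of minimizer, whenever each null group is orthogonal to every other group. (Single features are still taken to have unit norm.) The relevant groups may be arbitrarily correlated among themselves. For fully general designs, \cite{zhang} proposes heuristically adjusted sequences, about which we make no claim.

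\section{Conclusion}

The orthogonal-design guarantees for $k$-SLOPE, F-SLOPE, g$k$-SLOPE and gF-SLOPE are four cases of one bound. A group survives deletion only if its statistic exceeds the $R$-th penalty parameter. Too many false selections then force a fixed point of a circle to be painted, and the probability of this is the painted length.

\end{document}
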